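# SHARP DISCRETIZATION THRESHOLDS FOR THE TAILS OF EXPONENTIAL INTEGRALS OF SMOOTH GAUSSIAN FIELDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many points are needed, as $b\to\infty$, to discretize the event that the exponential integral of a $d$-dimensional Gaussian field exceeds $e^b$. The field is homogeneous, nonperiodic, twice continuously differentiable and standardized. The mean function is smooth, and is either constant or maximized only in the interior. For the Riemann sum with mesh $1/N\to0$, the relative bias of the tail probability vanishes if and only if $2\pi^2N^2/b-\log b\to\infty$. In the critical window the bias is given by a Bessel function. We then consider all deterministic quadrature rules with positive weights that reproduce the event with vanishing relative error. For a constant mean, the least number of nodes has order $(b\log b)^{d/2}$, and we find the constant for $d=1,8,24$. For a mean with a single nondegenerate maximum, it has order $(\log b/\log\log b)^d$.

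## 1 INTRODUCTION

Let $f$ be a smooth homogeneous Gaussian field with mean zero and variance one. Given a compact set $T\subset\mathbb R^d$, a function $\mu$ and a number $\sigma>0$, write

$$I(T)=\int_Te^{\sigma f(t)+\mu(t)}dt,\qquad A=\{I(T)>e^b\},\qquad w(b)=P(A).$$

To compute $w(b)$, one usually replaces the integral by a finite sum of lognormal variables,

$$I_\nu=\sum_{j=1}^Ma_je^{\sigma f(t_j)+\mu(t_j)},\qquad \nu=\sum_{j=1}^Ma_j\delta_{t_j}.\tag{1}$$

This paper asks how many terms the sum needs, and what happens when it has too few.

The asymptotics of $w(b)$ are due to Liu (2012) and Liu and Xu (2012b). Liu and Xu (2012a) built an importance sampler on the grid $\mathbb Z^d/N$. They proved that $N$ of order $\varepsilon^{-1-\varepsilon_0}b^{2+\varepsilon_0}$, for any $\varepsilon_0>0$, keeps the relative bias below $\varepsilon$. Later estimators cover twice differentiable and Hölder continuous fields (Liu and Xu 2014a, 2014b). We know of no smaller sufficient grid in the literature, and of no necessary condition. More is known for the supremum. Piterbarg (2004) compared discrete and continuous maxima. Adler, Blanchet, and Liu (2012) showed that $b^d$ is the right order for a fixed grid at level $b$, and Li and Liu (2015) reduced the size to a constant by using random grids.

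Under conditions C1–C4 below, we show that the threshold for the integral is

$$N_*=\sqrt{\frac{b\log b}{2\pi^2}}.$$

It does not depend on $\sigma$, $\mu$, $T$ or the standardized covariance. We also compute the bias at and below the threshold, and determine how much can be saved by other deterministic nodes and positive weights. All results are limits as $b\to\infty$. Unlike the bound of Liu and Xu (2012a), they are not uniform in $\varepsilon$ at a fixed $b$.

Several ingredients are classical. Poisson summation explains the accuracy of the trapezoidal rule on Gaussian functions (Trefethen and Weideman 2014). One of our lower bounds ends with the usual argument that squares a polynomial vanishing at the nodes (Stroud 1971). The other ends with a linear programming argument, as in Yudin (1997) and Cohn and Elkies (2003). Cohen, Cohn, and Viazovska (2026) use that argument for point processes with an exact spectral gap. Here an approximate gap must first be extracted from a statement about a rare event.

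Section 2 states the results, Section 3 works out an example, and Section 4 contains the proofs.

## 2 MAIN RESULTS

### 2.1 The Setting

Let $C(t)=Ef(0)f(t)$, and let $mes$ denote Lebesgue measure. The following conditions are in force throughout.

- **C1** $f$ is homogeneous on $\mathbb R^d$, has mean zero and variance one, and is almost surely twice continuously differentiable.
- **C2** $\nabla^2C(0)=-\mathrm{Id}$, and $C(t)<1$ for $t\ne0$.
- **C3** $T$ is compact, $mes(T)>0$ and $mes(\partial T)=0$.
- **C4** $\mu$ is twice continuously differentiable near $T$, and $\max_T\mu=0$. Either $\mu\equiv0$, or $\mu<0$ on $\partial T$.

The normalization $\max_T\mu=0$ only shifts $b$. As in Liu and Xu (2012a), let $u$ be the larger solution of

$$(2\pi/\sigma u)^{d/2}e^{\sigma u}=e^b.\tag{2}$$

Thus $\sigma u=b+O(\log b)$. Put $\phi(s)=(\sigma u/2\pi)^{d/2}e^{-\sigma u|s|^2/2}$.

A *rule* is a family of deterministic measures $\nu=\nu_b$ as in (1), with $a_j>0$ and $\max_j\operatorname{dist}(t_j,T)\to0$. Write

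$$A_\nu=\{I_\nu>e^b\},\qquad w_\nu(b)=P(A_\nu),\qquad\theta_\nu=\nu*\phi.$$

**Definition 1** A rule is *faithful* if $P(A\triangle A_\nu)=o(w(b))$.

Equivalently, the total variation distance between $P(\cdot\mid A)$ and $P(\cdot\mid A_\nu)$ tends to zero. A faithful rule has $w_\nu\sim w$. That relation alone says little about a general rule, because one node with a tuned weight achieves it.

### 2.2 Lattice Rules

Fix a lattice $\Lambda$ of covolume $v$, scaled so that the shortest nonzero vectors of its dual $\Lambda^*$ have length one. A *lattice rule* with resolution $N=N(b)\to\infty$ gives each point of $\Lambda/N$ a weight in $[0,vN^{-d}]$. Except within distance $O(1/N)$ of $\partial T$, the weight is $vN^{-d}$ inside $T$ and zero outside. The discretization of Liu and Xu (2012a) is a lattice rule with $\Lambda=\mathbb Z^d$.

Let $\langle\cdot\rangle$ denote the average over $\mathbb R^d/\Lambda$, and define

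$$\Theta(y)=\sum_{k\in\Lambda^*}e^{-2\pi^2N^2|k|^2/(\sigma u)}\cos(2\pi k\cdot y),\qquad S(y)=\sum_{k\in\Lambda^*,\,|k|=1}\cos(2\pi k\cdot y).$$

Poisson summation gives

$$\Theta(Nt)=vN^{-d}\sum_{s\in\Lambda/N}\phi(t-s)>0.\tag{3}$$

**Theorem 2** Assume C1–C4, and let $\nu$ be a lattice rule.

(a) If $N/\sqrt b\to\infty$, then

$$\frac{w_\nu(b)}{w(b)}\sim\langle\Theta^{u/\sigma}\rangle,\qquad P(A_\nu\mid A)=\langle\min(1,\Theta^{u/\sigma})\rangle+o(1).$$

(b) If $N=O(\sqrt b)$, then $\log(w_\nu(b)/w(b))\sim(u/\sigma)\log\Theta(0)\to\infty$.

The intuition is as follows. On $A$, the integrand is close to a multiple of $\phi(\cdot-\tau)$ for a random point $\tau$. The rule multiplies the mass of this bump by $\Theta(N\tau)$. The steepness of the tail raises that factor to the power $u/\sigma$.

**Corollary 3** Assume C1–C4, let $\nu$ be a lattice rule, and put $x_b=2\pi^2N^2/b-\log b$. Then

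$$\frac{w_\nu(b)}{w(b)}\to\begin{cases}1,&x_b\to+\infty,\\ \langle\exp(\sigma^{-2}e^{-x}S)\rangle>1,&x_b\to x\in\mathbb R,\\ \infty,&x_b\to-\infty.\end{cases}$$

Faithfulness, the relation $w_\nu\sim w$, and the condition $x_b\to+\infty$ are equivalent. For $\Lambda=\mathbb Z^d$, the middle limit equals

$$\mathcal I_0\left(2e^{-x}/\sigma^2\right)^d,$$

where $\mathcal I_0(a)=\int_0^1e^{a\cos2\pi y}dy$ is the modified Bessel function. For the same lattice, $P(A_\nu\mid A)\to1/2$ if $x_b\to-\infty$ and $N/\sqrt b\to\infty$.

A cubic grid that is slightly too coarse therefore overestimates the probability by an unbounded factor while missing half of the true event.

### 2.3 The Least Number of Nodes

Write $\hat h(x)=\int h(\xi)e^{-2\pi ix\cdot\xi}d\xi$. Let $\ell_d$ be the supremum of $\hat h(0)/h(0)$ over all even, continuous, integrable real functions $h\not\equiv0$ such that

$$\hat h\ge0,\qquad h(\xi)\le0\ \text{ for }|\xi|\ge1.\tag{4}$$

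Let $\lambda_d$ be the least covolume of a lattice whose shortest nonzero vectors have length one.

**Theorem 4** Assume C1–C4 with $\mu\equiv0$. Every faithful rule has

$$M\ge(\ell_d-o(1))\,mes(T)\,N_*^d,$$

and some faithful lattice rule has $M\sim\lambda_d\,mes(T)N_*^d$. We have $\ell_d>0$ for every $d$. For $d=1,8,24$ the two constants agree, and equal $1$, $2^{-4}$ and $2^{-24}$ respectively.

On the line, equal spacing is thus asymptotically optimal among all rules. In dimensions 8 and 24, the $E_8$ and Leech lattices are. A recent preprint (OpenAI 2026) gives $\ell_2=\lambda_2=\sqrt3/2$, which adds the hexagonal lattice to this list. Nothing else here depends on that preprint.

The lattice threshold ignores the mean, but the optimal rule does not. Given $t_0$, any rule can be written as

$$t_j=t_0+y_j/\sqrt{\sigma u},\qquad a_j=\omega_j/\phi(t_j-t_0).\tag{5}$$

**Theorem 5** Assume C1–C4. Suppose that $\mu$ has a unique maximizer $t_0$ in $T$ and that $\nabla^2\mu(t_0)$ is negative definite. Put $n_*=\log b/\log\log b$.

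(a) Fix $\varepsilon>0$. Let $(y_j,\omega_j)$ be the product Gauss–Hermite formula for $N(0,\mathrm{Id})$ with $\lceil(1+\varepsilon)n_*\rceil$ nodes per axis. Then the rule (5) is faithful.

(b) Every faithful rule has $M\ge(1/d!-o(1))\,n_*^d$.

For $d=1$, the two parts identify the leading constant.

**Remark 6** Put $u_j=u-\mu(t_j)/\sigma$. The estimator of Liu and Xu (2012a) is

$$\tilde L_b=1_{A_\nu}\Big/\Big(M^{-1}\sum_je^{u_jf(t_j)-u_j^2/2}\Big).$$

It can be run on any of the faithful rules constructed above. These rules have bounded mass, so on $A_\nu$ some $f(t_j)$ exceeds $u-O(\log u)$. Hence $\tilde L_b\le Me^{-u^2/2+O(u\log u)}=w(b)^{1-o(1)}$, and the second-moment bound for weak efficiency is preserved. The simulated vector has dimension $O((b\log b)^{d/2})$ in place of order $b^{(2+\varepsilon_0)d}$. We make no finer claim about the variance.

**Remark 7** The lower bounds do not cover signed weights, nonlinear formulas or random nodes. The proofs use two derivatives of $f$, and we do not treat rougher fields.

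## 3 AN EXAMPLE

Liu and Xu (2012a) take $C(t)=e^{-t^2}$, $T=[0,1]$, $\mu=0$ and $\sigma=1$. Stretching time by $\sqrt2$ gives C2. A grid of $n$ equal intervals then has $N=n/\sqrt2$ and $x_b=\pi^2n^2/b-\log b$. The threshold is $n=\sqrt{b\log b}/\pi$, and by Theorem 4 no faithful rule has asymptotically fewer nodes. Table 1 describes the critical window.

Table 1: The limit $\mathcal I_0(2e^{-x})$ of $w_\nu/w$ when $x_b\to x$. The entries are values of the formula, not simulation output.

| $x$ | $-2$ | $-1$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|---|---|
| limit | $2.7\times10^5$ | $40.3$ | $2.280$ | $1.140$ | $1.018$ | $1.002$ |

## 4 PROOF OF THEOREMS 2, 4 AND 5

We begin with notation and several lemmas. Throughout, $b$ is large. The letter $c$ denotes a large constant that may change from line to line, and does not depend on $b$, $t$ or the sample path.

Put $m=\mu/\sigma$ and $X=f+m$. If $\mu\not\equiv0$, modify it away from $T$ so that it is $C^2$ on $\mathbb R^d$ and at most a negative constant outside $T$. Then $m\le0$ everywhere. Let $D$ be a closed ball containing the 1-neighborhood of $T$, and let $\|\cdot\|$ be the $C^2(D)$ norm. We also use $I_\nu$, $A_\nu$ and $\theta_\nu$ when $\nu$ is Lebesgue measure on $T$.

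By the Borell–TIS inequality (Adler and Taylor 2007), $P(\|f\|>y)\le ce^{-y^2/c}$, and the same holds on any other bounded ball. Conditions C1 and C2 imply that $C$ is four times continuously differentiable and that $C(s)\le1-|s|^2/c$ on $D-D$.

The first lemma is the Kac–Rice formula (Azaïs and Wschebor 2009, Chapter 6). We include a short argument for the form we need.

**Lemma 8** Let $\Psi\ge0$ be Borel on $D\times C^2(D)$, and let $p_t$ be the density of $\nabla X(t)$. Summing over the nondegenerate interior critical points of $X$, we have

$$E\sum_t\Psi(t,X)=\int_DE\big[\Psi(t,X)\,|\det\nabla^2X(t)|\ \big|\ \nabla X(t)=0\big]\,p_t(0)\,dt.$$

*Proof.* The area formula gives the corresponding identity for $\nabla X(t)=y$, for almost every $y$. Let $U_k$ be the open set of pairs $(t,x)$ such that $\operatorname{dist}(t,\partial D)>1/k$, $\|x\|<k$, the matrix $\nabla^2x(t)$ is invertible, and

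$$\sup_{|s-t|\le1/k}|\nabla^2x(t)^{-1}\nabla^2x(s)-\mathrm{Id}|<1/2.$$

Suppose that $\Psi$ is bounded, continuous and supported in $U_k$. The roots counted are $1/k$-separated, so the sum is bounded. It is continuous in $y$ by the inverse function theorem. The right side is continuous in $y$ by Gaussian regression. The identity therefore holds at $y=0$. Hence the two sides define the same finite measure on $U_k$, and we let $k\to\infty$. ∎

The next lemma follows from the Remez inequality of Brudnyi and Ganzburg (1973), together with the bound $(x+\sqrt{x^2-1})^n$ for the $n$th Chebyshev polynomial at $x\ge1$.

**Lemma 9** Let $B\subset\mathbb R^d$ be a ball, let $0<\delta<1$, and let $B'\subset B$ have $mes(B')\ge(1-\delta)\,mes(B)$. Every real polynomial $q$ of degree at most $n$ satisfies

$$\sup_B|q|\le\Big(\frac{1+\delta^{1/(2d)}}{1-\delta^{1/(2d)}}\Big)^n\sup_{B'}|q|.$$

Put $K_t=\|X-uC(\cdot-t)\|$. Call an interior point $t$ of $D$ a *peak* if $\nabla X(t)=0$ and $K_t\le u^{3/5}$. At a peak, Taylor's formula gives

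$$X(t+s)-X(t)=u(C(s)-1)+O(K_t|s|^2)\le-u|s|^2/c,\qquad t+s\in D.\tag{6}$$

So there is at most one peak, and it is nondegenerate. We denote it by $\tau$.

**Lemma 10** Let $\nu$ have bounded total mass and be supported within $o(1)$ of $T$. Outside an event of probability at most $\exp(-u^2/2-u^{6/5}/c)$, the event $A_\nu$ implies that $\tau$ exists and lies within $cu^{-1/5}$ of the support of $\nu$.

*Proof.* For fixed $t$,

$$K_t\le c(1+|f(t)-u|)+\|f-f(t)C(\cdot-t)\|.$$

The last term is independent of $f(t)$ and is at most $c\|f\|$. Since $m\le0$,

$$\begin{aligned}P\big(X(t)>u-2u^{1/10},\,K_t>u^{3/5}/2\big)&\le P\big(f(t)>u+u^{3/5}/c\big)+ce^{-u^{6/5}/c}P\big(f(t)>u-2u^{1/10}\big)\\&\le\exp(-u^2/2-u^{6/5}/c).\end{aligned}$$

Discard these events for all $t$ in a $u^{-2}$-net of $D$, and also discard $\{\|X\|>u^2\}$. The map $t\mapsto K_t$ is $cu$-Lipschitz. On the remaining event, therefore, $X(t)>u-u^{1/10}$ implies $K_t\le u^{3/5}$ for every $t\in D$.

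On $A_\nu$, some $t'$ in the support has $X(t')\ge u-O(\log u)$. If $t$ maximizes $X$ over $D$, then $K_t\le u^{3/5}$, so $X(t')\le uC(t'-t)+u^{3/5}$. This forces $|t-t'|\le cu^{-1/5}$. Thus $t$ is interior and is a peak. ∎

Let $g(s)=f(s)-f(0)C(s)+\nabla f(0)\cdot\nabla C(s)$, with $\|g\|$ taken over $D-D$. Given $X(t)=u+z$ and $\nabla X(t)=0$, the field has the law of

$$X_{t,z}(t+s)=(u+z-m(t))C(s)+\nabla m(t)\cdot\nabla C(s)+m(t+s)+g(s).\tag{7}$$

For this field, $K_t\le c(1+|z|+\|g\|)$. Put $\Gamma_u=(2\pi)^{-(d+1)/2}u^{d-1}e^{-u^2/2}$. For every event $\mathcal E$ determined by $X$ on $D$ and every Borel $B\subset D$, Lemma 8 gives

$$P(\mathcal E,\tau\in B)=\Gamma_u\int_Be^{um(t)}\rho_{\mathcal E}(t)\,dt,\qquad\rho_{\mathcal E}(t)=u\int_{\mathbb R}e^{-uz}E[J;X_{t,z}\in\mathcal E]\,dz,\tag{8}$$

where

$$J=e^{-(z-m(t))^2/2-|\nabla m(t)|^2/2}\,\big|\det\big(u^{-1}\nabla^2X_{t,z}(t)\big)\big|\,1\{K_t\le u^{3/5}\}\le2.$$

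Next suppose that $\sup\theta_\nu\le H$. Then every ball of radius $u^{-1/2}$ has $\nu$-mass at most $cHu^{-d/2}$. At a peak $t$ of height $u+z$, put $r(s)=X(t+s)-X(t)+u|s|^2/2$. By (6) and the mean value theorem,

$$\phi(s)|e^{\sigma r(s)}-1|\le cu^{d/2}\big(K_t|s|^2+u|s|^4\big)e^{-u|s|^2/c}.\tag{9}$$

Using (2), we obtain

$$e^{-b-\sigma z}I_\nu-\theta_\nu(t)=\int\phi(s)\big(e^{\sigma r(s)}-1\big)\nu(t+ds)=O\big(H(1+K_t)/u\big).\tag{10}$$

The implied constant does not depend on $H$.

Let $T^+$ be the $u^{-1/6}$-neighborhood of $T$, and put

$$T^-=\{t\in T:\operatorname{dist}(t,\partial T)\ge u^{-1/6},\ m(t)\ge-u^{-1/2}\}.$$

Let $C_4$ be the quartic term in the Taylor expansion of $C$ at zero, and let $z_0$ be its mean under $N(0,\sigma^{-1}\mathrm{Id})$. Define

$$Z(t)=z_0+\frac{\operatorname{tr}(\nabla^2g(0)+\nabla^2m(t))}{2\sigma},\qquad G(t)=Ee^{Z(t)}.$$

The function $G$ is positive and continuous. The following lemma is the main estimate.

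**Lemma 11** Fix $H\ge2$, and suppose that $\sup\theta_\nu\le H$. Let $\vartheta\in[1/H,H]$, and let $t$ be an interior point of $D$. With $c$ depending on $H$:

(a) If $\theta_\nu(t)\le\vartheta$, then $\rho_{A_\nu}(t)\le c\,\vartheta^{u/\sigma}$.

(b) If $\theta_\nu(t)\ge\vartheta$, then $\rho_{A_\nu}(t)\ge\vartheta^{u/\sigma}/c$.

(c) Suppose that $t=t_b\in T^-$ and that the measures $u^{d/2}\nu(t+u^{-1/2}\,\cdot)$ converge vaguely to Lebesgue measure. Then

$$\rho_A(t)\sim G(t),\qquad\rho_{A_\nu}(t)\sim G(t)\theta_\nu(t)^{u/\sigma},\qquad\rho_{A\cap A_\nu}(t)\sim G(t)\min\big(1,\theta_\nu(t)^{u/\sigma}\big).$$

*Proof.* The substitution $z=-\sigma^{-1}\log\vartheta+y/u$ gives

$$\rho_{\mathcal E}(t)=\vartheta^{u/\sigma}\int e^{-y}E[J;X_{t,z}\in\mathcal E]\,dy,\qquad K_t\le c(1+\|g\|+|y|/u).\tag{11}$$

(a) If $J>0$ and $A_\nu$ occurs, (10) gives $1<e^{\sigma y/u}(1+c(1+K_t)/u)$. Hence $y>-c(1+K_t)$, and so $y>-c(1+\|g\|)$. The integrand in (11) is therefore dominated by $2e^{-y}1\{y>-c(1+\|g\|)\}$, which is integrable for $dy\times P$.

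(b) Fix $k$ with $P(\|g\|\le k)\ge1/2$. If $\|g\|\le k$ and $0\le y\le u$, then $J\ge1/c$ and $e^{-b}I_\nu\ge e^{\sigma y/u}(1-c/u)$. So $A_\nu$ occurs once $y$ exceeds a constant.

(c) It suffices to argue along a subsequence on which $t\to t_0$. Then $m(t_0)=0$ and $\nabla m(t_0)=0$. Vague convergence and the mass bound on balls give $\theta_\nu(t)\to1$.

Fix $g$ and let $z\to0$. Then $J\to1$. By (7), locally uniformly in $s$,

$$u\,r(s/\sqrt u)\to C_4(s)+\tfrac12s^\top\big(\nabla^2g(0)+\nabla^2m(t_0)\big)s.$$

The bound (9) controls large $s$. Hence $u$ times the integral in (10) tends to $\sigma Z(t_0)$, and

$$\frac u\sigma(\log I_\nu-b)=uz+\frac u\sigma\log\theta_\nu(t)+Z(t_0)+o(1).$$

The same holds for Lebesgue measure on $T$, where the logarithmic term on the right is $o(1)$ because $t\in T^-$.

For the three events, take $\vartheta=1$, $\theta_\nu(t)$ and $\min(1,\theta_\nu(t))$ respectively. In each case the indicator in (11) converges almost everywhere to $1\{y+Z(t_0)>0\}$. Domination comes from the proof of (a), applied to $\nu$ or to Lebesgue measure on $T$. The integral in (11) thus tends to $Ee^{Z(t_0)}$. ∎

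Put $p=Ge^{um}$ and $W=\int_Tp$. Since $m$ vanishes at an interior maximum, $u^{-d/2}/c\le W\le c$. Also $\int_De^{um}\le cW$.

**Lemma 12** Suppose that $N/\sqrt u\to\infty$. Uniformly over continuous $\Lambda$-periodic functions $\psi\ge0$,

$$\int_{T^\pm}p(t)\psi(Nt)\,dt=(1+o(1))\,W\langle\psi\rangle.$$

*Proof.* Tile space by fundamental parallelepipeds $U$ of $\Lambda/N$. Their diameter is $o(u^{-1/2})$. The integral over $U$ lies between $\langle\psi\rangle mes(U)\inf_Up$ and $\langle\psi\rangle mes(U)\sup_Up$.

For $t\in U$, put $a=\sqrt u\,|\nabla m(t)|$. Taylor's formula and the continuity of $G$ give

$$\sup_Up-\inf_Up\le o(1)\,e^{um(t)+a/2}.$$

On a fixed fraction of the ball $B(t,u^{-1/2})$ we have $um\ge um(t)+a/2-c$. Therefore

$$\sup_Up-\inf_Up\le o(1)\,u^{d/2}\int_{B(t,u^{-1/2})}e^{um}.$$

Integrating in $t$ shows that $\sum mes(U)(\sup_Up-\inf_Up)=o(W)$, the sum being over the cells that meet $T^+$.

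A cell that meets $T^+$ but is not contained in $T^-$ lies in

$$\{t:\operatorname{dist}(t,\partial T)\le2u^{-1/6}\}\cup\{t\in D:m(t)\le-u^{-1/2}/2\}.$$

The integral of $p$ over this set is $o(W)$. For $\mu\equiv0$ this follows from C3. Otherwise $p\le ce^{-\sqrt u/2}$ on the set, by C4. Summing over cells proves the lemma. ∎

Apply (8) and Lemmas 10–12 to Lebesgue measure on $T$, with $\psi=1$. Lemma 11(c) holds along every sequence $t_b\in T^-$, hence uniformly on $T^-$, and Lemma 11(a) handles $T^+\setminus T^-$. This recovers the approximation of Liu (2012) and Liu and Xu (2012b):

$$w(b)\sim\Gamma_uW.\tag{12}$$

In particular, the exceptional event of Lemma 10 has probability $o(w(b))$.

### 4.1 Proof of Theorem 2 and Corollary 3

(a) Here $\Theta\to1$ uniformly. By (3), $\theta_\nu(t)\le\Theta(Nt)$ everywhere, and the difference is $O(e^{-u^{2/3}/c})$ on $T^-$. Put $\psi=\Theta^{u/\sigma}$. Jensen's inequality gives $\langle\psi\rangle\ge1$.

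Since $1/N=o(u^{-1/2})$, Lemma 11(c) applies along every sequence in $T^-$. Uniformly on $T^-$, therefore,

$$\rho_{A_\nu}(t)\sim G(t)\psi(Nt),\qquad\rho_{A\cap A_\nu}(t)\sim G(t)\min(1,\psi(Nt)).$$

On $T^+\setminus T^-$, Lemma 11(a) bounds these two functions by $c\,\psi(Nt)$ and $c$ respectively. Lemma 10 lets us restrict $\tau$ to $T^+$. Both claims now follow from (8), Lemma 12 and (12).

(b) Put $H=\Theta(0)=\max\Theta$, so that $1+1/c\le H\le cu^{d/2}$. By (10), a peak of height $u+z$ can produce $A_\nu$ only if $\sigma z\ge-\log H-o(1)$. Thus (8) and Lemma 10 give

$$w_\nu\le\Gamma_u\exp\big((u/\sigma)\log H+o(u)\big).$$

For the reverse bound, fix an interior point of $T$ where $m=0$. Let $t_1$ be a nearest point of $\Lambda/N$. Then $\theta_\nu(t_1)\sim H$, and $|\nabla\theta_\nu|\le cH\sqrt u$ by the mass bound on balls. So $\theta_\nu\sim H$ and $m=o(1)$ on $B(t_1,1/u)$.

Fix $\varepsilon>0$ and $k$ as in the proof of Lemma 11(b). Suppose that $t$ is in this ball, $\|g\|\le k$ and $\varepsilon\le\sigma z+\log H\le2\varepsilon$. Then $K_t=O(\log u)$ and $J\ge e^{-c\log^2u}$, and $A_\nu$ occurs by (10). Hence

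$$w_\nu\ge\Gamma_u\exp\big((u/\sigma)(\log H-2\varepsilon)-o(u)\big).$$

Since $\log W=O(\log u)$, part (b) follows.

For the corollary, we pass to subsequences, and by (b) we may assume that $N/\sqrt b\to\infty$. Put $\kappa=(u/\sigma)e^{-2\pi^2N^2/(\sigma u)}$. Then, uniformly on the torus,

$$\frac u\sigma\log\Theta=\kappa(S+o(1)),\qquad\log\kappa=-2\log\sigma-(1+o(1))x_b+o(1).$$

The function $S$ has mean zero and is positive near the origin. Part (a) gives the three limits, and the middle one exceeds one by the strict Jensen inequality. If $x_b\to\infty$, then also $P(A_\nu\mid A)\to1$, so the rule is faithful. If $x_b\not\to\infty$, a subsequence shows that $w_\nu\not\sim w$.

For $\mathbb Z^d$ we have $S(y)=2\sum_j\cos2\pi y_j$, and the average factorizes. If $\kappa\to\infty$, then $\min(1,\Theta^{u/\sigma})\to1\{S>0\}$ almost everywhere. This indicator has mean $1/2$, because translation by $(1/2,\dots,1/2)$ reverses the sign of $S$. ∎

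### 4.2 Proof of Theorem 4

Both lower bounds start from the next lemma. Let $\Omega=T$ in the setting of Theorem 4, and $\Omega=B(t_0,(\sigma u)^{-1/2})$ in that of Theorem 5. In both cases $e^{um}\ge1/c$ on $\Omega$, and $W$ is comparable to $mes(\Omega)$.

**Lemma 13** A faithful rule has $\sup\theta_\nu=O(1)$. Moreover, $|\theta_\nu-1|\le u^{-1}\log u$ on $\Omega$, outside a set of measure $o(mes(\Omega))$.

*Proof.* Suppose that a ball of radius $u^{-1/2}$ has mass at least $Hu^{-d/2}$. The $\nu$-average $\xi$ of $f$ over this ball is a centered Gaussian variable with variance at least $1-c/u$. By Jensen's inequality and (2),

$$A_\nu\supset\{\xi>u-(\log H-c)/\sigma\}.$$

If $H$ is a large enough constant, this event has probability at least $P(f(0)>u-1)$. By (12), the ratio of this probability to $w(b)$ tends to infinity, contradicting faithfulness. So all such balls have mass $O(u^{-d/2})$, which proves the first claim.

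Let $B_\pm=\{t\in\Omega:\pm(\theta_\nu(t)-1)>u^{-1}\log u\}$. By (8) and Lemma 11(b),

$$\Gamma_uu^{1/\sigma}mes(B_+)\le cw_\nu\le c\,\Gamma_u\,mes(\Omega).$$

By Lemma 11(a), $P(A_\nu,\tau\in B_-)\le cu^{-1/\sigma}w$. Faithfulness then gives $P(A,\tau\in B_-)=o(w)$. But $\rho_A\ge1/c$ on $T^-$, which covers all but a vanishing fraction of $\Omega$. Hence $mes(B_-)=o(mes(\Omega))$ as well. ∎

Now let $\mu\equiv0$ and let $\nu$ be faithful. Put $L=\sqrt{\sigma u/2\pi}$, and define $R$ by $e^{-\pi R^2}=u^{-1}\log u$. Then $LR\sim N_*$ and $R=o(L)$. With $\gamma(x)=e^{-\pi x\cdot x}$ and $x_j=Lt_j$, set

$$F(x)=\theta_\nu(x/L)-1=\sum_jL^da_j\gamma(x-x_j)-1.$$

This function is entire, and $|F(x+iy)|\le ce^{\pi|y|^2}$ by Lemma 13.

*Step 1: removing the exceptional set.* Fix $\varepsilon\in(0,1/2)$, and let $\delta=\delta(\varepsilon)>0$ be small. Call $x\in LT$ *good* if $|F|\le e^{-\pi R^2}$ on a fraction at least $1-\delta$ of $B(x,R/\varepsilon)$. By Lemma 13, this inequality fails only on measure $o(L^d)$ in the $R/\varepsilon$-neighborhood of $LT$. Fubini's theorem and Markov's inequality show that the good points have measure $(1-o(1))L^dmes(T)$.

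Let $x$ be good, and let $q$ be the Taylor polynomial of $F$ at $x$ of degree $n=\lceil\pi R^2(1+e^2/\varepsilon^2)\rceil$. For real $|s|\le R/\varepsilon$, apply Cauchy's estimate to $\zeta\mapsto F(x+\zeta s)$ on $|\zeta|=e$. It gives $|F-q|\le ce^{-\pi R^2}$ on the ball. Lemma 9 then shows, for small enough $\delta$, that

$$|F|\le ce^{-\pi(1-\varepsilon^2)R^2}\quad\text{on all of }B(x,R/\varepsilon).$$

*Step 2: an approximate spectral gap.* For a unit vector $s$, consider $F(x+\zeta s)e^{-\pi\varepsilon^2\zeta^2}$ on the strip $0\le\operatorname{Im}\zeta\le R$. It is bounded there. Its modulus is at most $ce^{-\pi(1-\varepsilon^2)R^2}$ on the lower edge and $ce^{\pi(1+\varepsilon^2)R^2}$ on the upper edge. The three lines theorem yields

$$e^{-\pi y^2}|F(x+iys)|\le c\exp\big(\pi\varepsilon^2R^2-\pi(R-y)^2\big),\qquad0\le y\le R.$$

Put $\beta_j=L^da_j\gamma(x-x_j)$ and

$$V(\xi)=\sum_j\beta_je^{-2\pi i\xi\cdot(x-x_j)}=\gamma(\xi)\big(1+F(x+i\xi)\big).$$

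Then $|V|\le c$ everywhere, and $|V-\gamma|\le ce^{-3\pi\varepsilon^2R^2}$ for $|\xi|\le R'=(1-2\varepsilon)R$. Uniformly over good $x$, therefore,

$$\int_{|\xi|\le R'}|V|^2\to2^{-d/2},\qquad\sum_j\beta_j\gamma(x-x_j)=\int V\gamma\to2^{-d/2}.\tag{13}$$

*Step 3: counting nodes.* Let $h$ satisfy (4), so that $|h|\le h(0)$. Since the $\beta_j$ are positive,

$$R'^d\hat h(0)\sum_j\beta_j^2\le R'^d\sum_{j,k}\beta_j\beta_k\hat h\big(R'(x_j-x_k)\big)=\int|V(\xi)|^2h(\xi/R')\,d\xi\le h(0)\int_{|\xi|\le R'}|V|^2.$$

The Cauchy–Schwarz inequality and (13) now give

$$\sum_j\gamma(x-x_j)^2\ge\big(2^{-d/2}-o(1)\big)R'^d\,\hat h(0)/h(0).$$

The integral of the left side over $\mathbb R^d$ is $2^{-d/2}M$. Integrating over the good points, we find

$$M\ge(1-o(1))(1-2\varepsilon)^d\,mes(T)\,N_*^d\,\hat h(0)/h(0).$$

Letting $\varepsilon\to0$ and optimizing over $h$ proves the lower bound.

*Step 4: the upper bound and the constants.* Choose $\Lambda^*$ of covolume $\lambda_d$, and take $2\pi^2N^2=b(\log b+\log\log b)$. The lattice rule is faithful by Corollary 3, and it has $M\sim\lambda_d\,mes(T)N_*^d$ nodes. In particular $\ell_d\le\lambda_d$.

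The self-convolution of the indicator of $B(0,1/2)$ satisfies (4). It shows that $\ell_d>0$ and $\ell_1=\lambda_1=1$.

For $d=8$ and $d=24$, put $r_8=\sqrt2$ and $r_{24}=2$. Viazovska (2017) and Cohn et al. (2017) construct radial Schwartz functions $h_d$ with $h_d(0)=\hat h_d(0)=1$, $\hat h_d\ge0$, and $h_d(\xi)\le0$ for $|\xi|\ge r_d$. Hence $\ell_d\ge r_d^{-d}$. The $E_8$ and Leech lattices have covolume one and minimal length $r_d$, so $\lambda_d\le r_d^{-d}$. ∎

### 4.3 Proof of Theorem 5

In the coordinates (5), every rule satisfies

$$F(x):=\theta_\nu\big(t_0+x/\sqrt{\sigma u}\big)-1=\sum_j\omega_je^{x\cdot y_j-x\cdot x/2}-1.\tag{14}$$

If $n\sim an_*$ with $a>0$, then $n!=u^{a+o(1)}$ and $c^n=u^{o(1)}$.

(a) Let $n=\lceil(1+\varepsilon)n_*\rceil$. The one-dimensional Gauss–Hermite formula is symmetric and is exact up to degree $2n-1$. By the remainder formula for Gaussian quadrature, it underestimates all higher even moments. For $d=1$, therefore,

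$$0\le-F(x)\le e^{-x^2/2}\sum_{k\ge n}\frac{(x^2/2)^k}{k!}\le\frac{(x^2/2)^n}{n!}.$$

Taking products, we get $\theta_\nu\le1$ in every dimension, and $F(x)=o(1/u)$ for each fixed $x$.

The nodes satisfy $|y_j|=O(\sqrt n)$, so $t_j\in T$. By the method of moments, $\sum\omega_j\delta_{y_j}$ converges weakly to $N(0,\mathrm{Id})$. Thus Lemma 11(c) applies at $t=t_0+x/\sqrt{\sigma u}$, and

$$\rho_{A\triangle A_\nu}(t)=\rho_A(t)+\rho_{A_\nu}(t)-2\rho_{A\cap A_\nu}(t)\to0.$$

By Lemma 11(a) this function is bounded on $D$, and $e^{um(t)}\le e^{-|x|^2/c}$ there. Dominated convergence in (8), together with Lemma 10, gives $P(A\triangle A_\nu)=o(\Gamma_uu^{-d/2})=o(w)$.

(b) By Lemma 13, $|F(x+iy)|\le ce^{|y|^2/2}$, and $|F|\le u^{-1}\log u$ on at least half of the unit ball. Let $F_k$ be the Taylor polynomial of $F$ at zero of degree $k=\lceil3n_*\rceil$. Cauchy's estimate on circles of radius $\sqrt k$ gives

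$$|F-F_k|\le ce^{k/2}k^{-k/2}\le1/u\quad\text{on the unit ball}.$$

Lemma 9 then gives $|F_k|\le u^{-1+o(1)}$ on the whole ball. The coefficients of a polynomial of degree $k$ are at most $c^k$ times its supremum on the unit ball, as one sees by expanding in Chebyshev polynomials on an inscribed cube. So the Taylor coefficients $\eta_\alpha$ of $F$ satisfy $|\eta_\alpha|\le u^{-1+o(1)}$, uniformly for $|\alpha|\le k$.

By (14) and the generating function of the Hermite polynomials,

$$\sum_j\omega_jHe_\alpha(y_j)=1\{\alpha=0\}+\alpha!\,\eta_\alpha.$$

Fix $\varepsilon\in(0,1)$, put $n=\lfloor(1-\varepsilon)n_*\rfloor$, and suppose that $M<\binom{n+d}d$. Then some nonzero polynomial $q$ of degree at most $n$ vanishes at every $y_j$. Normalize it by $Eq(Y)^2=1$, where $Y\sim N(0,\mathrm{Id})$. Gaussian hypercontractivity (Janson 1997, Chapter 5) gives $Eq(Y)^4\le9^n$. Hence

$$q^2=\sum_{|\alpha|\le2n}q_\alpha He_\alpha/\sqrt{\alpha!},\qquad q_0=1,\quad|q_\alpha|\le3^n.$$

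Applying the quadrature formula to $q^2$ gives $0=1+\sum q_\alpha\sqrt{\alpha!}\,\eta_\alpha$. The last sum has modulus at most

$$(2n+1)^d\,3^n\sqrt{(2n)!}\;u^{-1+o(1)}=u^{-\varepsilon+o(1)},$$

which is a contradiction for large $b$. Therefore $M\ge\binom{n+d}d\ge n^d/d!$, and we let $\varepsilon\to0$. ∎

## REFERENCES

Adler, R., J. Blanchet, and J. Liu. 2012. "Efficient Monte Carlo for High Excursions of Gaussian Random Fields". *Annals of Applied Probability* 22:1167–1214.

Adler, R., and J. Taylor. 2007. *Random Fields and Geometry*. Springer.

Azaïs, J.-M., and M. Wschebor. 2009. *Level Sets and Extrema of Random Processes and Fields*. Wiley.

Brudnyi, Yu., and M. Ganzburg. 1973. "On an Extremal Problem for Polynomials in $n$ Variables". *Mathematics of the USSR-Izvestiya* 7:345–356.

Cohen, A., H. Cohn, and M. Viazovska. 2026. "The Stealthiest Particle Configurations in 8 and 24 Dimensions". arXiv:2609.03121.

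Cohn, H., and N. Elkies. 2003. "New Upper Bounds on Sphere Packings I". *Annals of Mathematics* 157:689–714.

Cohn, H., A. Kumar, S. Miller, D. Radchenko, and M. Viazovska. 2017. "The Sphere Packing Problem in Dimension 24". *Annals of Mathematics* 185:1017–1033.

Janson, S. 1997. *Gaussian Hilbert Spaces*. Cambridge University Press.

Li, X., and J. Liu. 2015. "Rare-Event Simulation and Efficient Discretization for the Supremum of Gaussian Random Fields". *Advances in Applied Probability* 47:787–816.

Liu, J. 2012. "Tail Approximations of Integrals of Gaussian Random Fields". *Annals of Probability* 40:1069–1104.

Liu, J., and G. Xu. 2012a. "Rare-Event Simulations for Exponential Integrals of Smooth Gaussian Processes". In *Proceedings of the 2012 Winter Simulation Conference*.

Liu, J., and G. Xu. 2012b. "Some Asymptotic Results of Gaussian Random Fields with Varying Mean Functions and the Associated Processes". *Annals of Statistics* 40:262–293.

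Liu, J., and G. Xu. 2014a. "On the Conditional Distributions and the Efficient Simulations of Exponential Integrals of Gaussian Random Fields". *Annals of Applied Probability* 24:1691–1738.

Liu, J., and G. Xu. 2014b. "Efficient Simulations for the Exponential Integrals of Hölder Continuous Gaussian Random Fields". *ACM Transactions on Modeling and Computer Simulation* 24 (2).

OpenAI. 2026. "A Sharp Fourier Certificate for Planar Circle Packing". Preprint, github.com/openai/math.

Piterbarg, V. 2004. "Discrete and Continuous Time Extremes of Gaussian Processes". *Extremes* 7:161–177.

Stroud, A. 1971. *Approximate Calculation of Multiple Integrals*. Prentice-Hall.

Trefethen, L., and J. Weideman. 2014. "The Exponentially Convergent Trapezoidal Rule". *SIAM Review* 56:385–458.

Viazovska, M. 2017. "The Sphere Packing Problem in Dimension 8". *Annals of Mathematics* 185:991–1015.

Yudin, V. 1997. "Lower Bounds for Spherical Designs". *Izvestiya: Mathematics* 61:673–683.
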